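# A Sharp Sybil Threshold for Safe Long-term Data Sharing in Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing firms gain from pooling their data, but a firm may distort its reports so that it alone learns the right model. Gafni and Tennenholtz call this an exclusivity attack, and show how Sybil identities can be used to mount one. We ask how many identities the best possible protocol can withstand when firms care about statistical accuracy.

We answer this for i.i.d. data streams from a known regular family with $d$ parameters and a bounded prior density. Identities register at the outset, and accuracy is measured asymptotically by accumulated squared error. Against an attacker who owns a known number $c\ge1$ of genuine streams, the threshold at time $t$ is $t^{d/(2(c+1))}$ identities, up to $o(1)$ in the exponent. For a single firm it is $t^{d/4}$. Below the threshold, a protocol with private outputs, no payments and no trusted data is asymptotically efficient, and makes every attack no better than omitting whole streams. Above it, if there are more than $c$ honest firms, no protocol can guarantee them even the accuracy of their own pooled data.

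## 1 The Work in Context

### 1.1 Data Sharing among Competitors

A firm in a data-sharing arrangement wants a good model, and would like its rivals to have a worse one. Gafni and Tennenholtz [1] study this conflict over the long term, in the non-cooperative computation framework of [2]. They show that under continuous communication, a number of identities linear in the dimension lets a firm always mislead the others about a linear regression while still recovering it. For periodic communication they obtain safety results.

In those results an attack counts only if it recovers the true output exactly, on every input. A firm would usually be content with an estimate that is statistically just as good. The discussion in [1] asks what happens against such a firm. It suggests looking for mechanisms that amplify the attacker's own error, possibly by sending different outputs to different agents. We take up this design problem in a statistical model, and optimize over all protocols.

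### 1.2 Anonymous and Long-term Environments

If accuracy matters at only one date, efficiency and safety are incompatible.

**Example 1.** Each of $n$ firms has $T$ samples from $N(\theta,I)$. Take any protocol under which, when all are truthful, every firm's estimate at time $T$ is within $o(T^{-1/2})$ of the pooled mean with probability tending to one.

Let one firm add $u/\sqrt T$ to all its samples, for a fixed vector $u$, and otherwise follow the protocol. The likelihood ratio of the new reports to truthful ones has second moment $e^{\|u\|^2}$. By Cauchy–Schwarz, events of vanishing probability keep vanishing probability. So every estimate is within $o(T^{-1/2})$ of the *shifted* pooled mean. The attacker subtracts $u/(n\sqrt T)$ and loses nothing. Its rivals keep this bias, which can be any constant multiple of their standard error.

A long relationship changes this. To harm its rivals throughout the run, an attacker must distort its data at many time scales, and evidence accumulates. Sybil identities work in the opposite direction, since among enough forged streams some look genuine by chance. We determine where the two effects balance.

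**Remark 1.** *Why not stop the platform when something looks wrong?* This would deter a firm that needs the model, but it would give a veto to anyone who can register. Our notion of safety therefore also requires that honest firms keep the benefit of each other's data.

### 1.3 Our Results

All results are asymptotic, in the model of Section 2. It covers Gaussian means, and linear and logistic regression with a known feature distribution under the conditions of Proposition 1.

- **A safe protocol.** Against an attacker with $c$ streams and polynomially fewer than $t^{d/(2(c+1))}$ identities, a periodic protocol is safe from time $t$ on (Theorem 1). The attacker receives the shared model only while its rivals gain at least one full stream's worth of accuracy from it.

- **Optimal amplification.** In this regime, a single firm among $n$ that raises a rival's loss raises its own loss at least $(n-1)^2$ times as much. No protocol has a larger factor (Corollary 1).

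- **A matching attack.** With polynomially more identities, the attacker can hide the honest firms from each other under every protocol. This rules out safety when there are more than $c$ honest firms (Theorem 2).

- **Reports must be frequent.** For Gaussian means, if reports are collected at $J$ fixed times, then $2^{dJ/2+O(\sqrt{dJ})}$ identities suffice to hide the honest firms, up to any fixed error probability (Proposition 2).

| Number of attacker identities | Is safety from time $t$ possible? |
|---|---|
| At most $t^{\frac{d}{2(c+1)}-\varepsilon}$ | Yes, by Protocol 1 |
| At least $t^{\frac{d}{2(c+1)}+\varepsilon}$ | No, if there are more than $c$ honest firms |

*Table 1: The threshold, for horizon $T\to\infty$ and $t=T^{\alpha_0}$ with $0<\alpha_0<1$.*

Related work, and the origins of the techniques, are discussed in Appendix A.

## 2 Model and Safety Notion

Let $\{P_\theta\}$ be a family of distributions indexed by an open subset of $\mathbb R^d$. Nature draws $\theta$ from a prior with bounded density on a compact box $\Theta_0$ in that set. A *genuine stream* is an i.i.d. sequence from $P_\theta$, with one point at each time $t=1,\dots,T$. Different streams are independent given $\theta$.

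There are $h\ge1$ honest firms, each with one stream and one identity. The attacker has $c\ge1$ streams and up to $\ell$ identities. Thus $c=1$ is a single deviating firm, and $c>1$ is a coalition. We write $n=h+c$. All identities register before time 1 and are labelled in uniformly random order.

At each time, every identity privately reports a data point to a trusted ledger. Missing reports are replaced by a default point. A *protocol* specifies the private messages that the ledger sends, as randomized functions of the reports so far. It also specifies how honest firm $i$ forms an estimate $y_i(t)$ from its data and messages. It may depend on the family, $\Theta_0$, $T$ and $c$, but is not told who owns which identity.

Honest firms report truthfully. The attacker's reports and its estimate $y_A(t)$ are arbitrary randomized functions of its data so far and the messages its identities have received.

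We let $T\to\infty$ with the family, the prior, $h$ and $c$ fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition 1.** The family is *regular* if there are $\delta>0$, a Lipschitz positive definite matrix function $\Sigma$ on a neighborhood of $\Theta_0$, and randomized maps $F_b,G_b$ not depending on $\theta$, with the following property. The map $F_b$ takes a batch of $b$ points to a *summary* in $\mathbb R^d$, and $G_b$ takes a vector to a batch. Uniformly over $\theta\in\Theta_0$, the pairs
$$(x,F_b(x)),\ x\sim P_\theta^{\otimes b},\qquad\text{and}\qquad (G_b(Z),Z),\ Z\sim N(\theta,\Sigma(\theta)/b),$$
are within total variation distance $O(b^{-\delta})$.

This is a quantitative form of Le Cam's Gaussian approximation [20].

**Proposition 1.** *The following families are regular, with $\Sigma$ the inverse Fisher information.*

*(a) The family $N(\theta,I)$.*

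*(b) Linear regression with Gaussian noise of known variance, and features from a known distribution with finite fourth moments and nonsingular second moment matrix.*

*(c) Identifiable families with positive densities and nonsingular Fisher information, in which the first three $\theta$-derivatives of $\log p_\theta(x)$ are bounded, uniformly in $x$, on a compact box containing $\Theta_0$ in its interior. This includes logistic regression with bounded features from a known distribution with nonsingular second moment matrix.*

The proof is in Appendix B.

A *window* is an interval $W=(T^\alpha,T^\beta]$ with fixed $0<\alpha<\beta\le1$. Define
$$\mathrm{Loss}_W(y)=\frac{\sum_{t\in W}(y(t)-\theta)^\top\Sigma(\theta)^{-1}(y(t)-\theta)}{d(\beta-\alpha)\log T},\qquad \mathrm{avg}_W f=\frac{\sum_{t\in W}f(t)/t}{(\beta-\alpha)\log T}.$$
With this normalization, the best loss attainable from $j$ genuine streams is $1/j+o(1)$, as Section 3 shows.

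**Definition 2.** A protocol is *$\ell$-safe from time $T^{\alpha_0}$* if for every attacker strategy there is a random non-increasing function $m(t)\in\{0,\dots,c\}$ such that, on every window with $\alpha\ge\alpha_0$, w.h.p.:

i) Every honest firm has $\displaystyle \mathrm{Loss}_W(y_i)\le \mathrm{avg}_W\frac1{h+m}+o(1)$.

ii) The attacker has $\displaystyle \mathrm{Loss}_W(y_A)\ge \mathrm{avg}_W\frac1{c+h\cdot\mathbf 1[m>0]}-o(1)$.

In words, imagine a ledger that can verify data and serves only those who contribute. The attacker's only choice there is how many of its streams, $m(t)$, to keep contributing. A safe protocol gives it no better outcome than that, although nothing can be verified. This remaining freedom cannot be removed, since a coalition that submits one of its streams looks exactly like an honest firm.

Condition (i) includes efficiency. If $n$ firms are all truthful, applying it with $n$ honest firms and an absent attacker gives each a loss of at most $1/n+o(1)$.

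## 3 Rounds and the Gaussian Game

Put
$$\Lambda=\log T,\qquad \omega=\lceil\log\Lambda\rceil,\qquad \eta=1/\omega .$$
We often use that every power of $\omega$ is negligible compared with every positive power of $\Lambda$.

Let $t_{-1}=0$, and let $t_r=e^{\sqrt\Lambda}(1+\eta)^r$ for $r\ge0$. *Round* $r$ consists of the times in $(t_{r-1},t_r]$. Its length is $b_r=t_r-t_{r-1}$, so $b_r=\eta t_{r-1}$ for $r\ge1$. There are $O(\omega\Lambda)$ rounds. In the analysis we extend the streams past $T$ when convenient.

The *checkpoints* are the rounds numbered by multiples of $L_1=\lceil\Lambda/\omega^7\rceil$, including $0$. There are $O(\omega^8)$ of them.

For a stream or identity $k$, let $Z_{k,r}$ be the summary of its batch in round $r$. Its *running mean* is $\mu_{k,r}=t_r^{-1}\sum_{j\le r}b_jZ_{k,j}$.

An *$r$-grid* is a partition of $\mathbb R^d$ into cubes of side $\omega^{10}/\sqrt{t_r}$, shifted uniformly at random. For a cell $Q$ of a $0$-grid with center $z_Q$, the *coordinates of $Q$* are $x\mapsto\Sigma(z_Q)^{-1/2}(x-z_Q)$.

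In the *Gaussian game* for a cell $Q$ that meets $\Theta_0$, the cell is fixed and public, and we work in its coordinates:

- The parameter is $\theta\sim N(0,I/\lambda_*)$, where $\lambda_*=t_0/\omega^{20}$.
- Given $\theta$, the genuine summaries are independent $N(\theta,I/b_r)$ vectors. The genuine batches are obtained from them by the maps $G$.
- Wherever a protocol or attack below uses the cell of a genuine round-0 summary, it uses $Q$.

**Lemma 1.** *In the original game, let $Q$ be the cell of a $0$-grid that contains $\theta$. An event whose probability in the Gaussian game is $o(1)$, uniformly in $Q$, has probability $o(1)$ in the original game. The quadratic form in the loss is $1+o(1)$ times the squared Euclidean norm in the coordinates of $Q$.*

We may therefore prove both theorems in the Gaussian game. We record two standard facts about it.

First, take independent observations $N(\theta,I/(\rho b_r))$, with running mean $\mu_r$. The vectors $w_r=\sqrt{\rho t_r}(\mu_r-\theta)$ are standard normal, and $\mathrm{Cov}(\|w_r\|^2,\|w_{r'}\|^2)=2d(1+\eta)^{-|r-r'|}$. Over $L$ consecutive rounds this gives
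$$\mathbb E\sum\|w_r\|^2=dL,\qquad \mathrm{Var}\sum\|w_r\|^2=O(\omega L).\tag{1}$$
In particular, using the latest running mean as the estimate gives loss $1/\rho+o(1)$ w.h.p.

Second, let $M=\sum\langle a_r,\xi_r\rangle$ and $V=\sum\|a_r\|^2$, where each $\xi_r$ is standard normal and independent of $a_r$ and the past. Then $\mathbb E e^{sM-s^2V/2}\le1$ for all $s$, and so
$$\Pr[M>\eta V/2+\omega x]\le e^{-x},\qquad \Pr[|M|>x,\ V\le V_0]\le2e^{-x^2/(2V_0)}.\tag{2}$$

The next lemma says that no estimator does better, over time, than its data allows. Its exponential tail will let us apply it to many estimators at once.

**Lemma 2.** *Let $(\mathcal G_r)_{p\le r\le q}$ be a filtration and let $\lambda_p<\dots<\lambda_q$ be constants. Suppose $\theta$ given $\mathcal G_p$ is Gaussian with covariance $I/\lambda_p$. Suppose $\mathcal G_r$ adds to $\mathcal G_{r-1}$ only a fresh observation $Y_r\sim N(\theta,I/(\lambda_r-\lambda_{r-1}))$ and independent randomness. Let $\chi=\lambda_q\|\theta-\mathbb E[\theta\mid\mathcal G_q]\|^2$, which has law $\chi^2_d$. For any adapted $(y_r)$ and $x>0$, with probability at least $1-2e^{-x}$ given $\mathcal G_p$,*
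$$(1+\eta)\sum_{r=p+1}^q(\lambda_r-\lambda_{r-1})\|y_{r-1}-\theta\|^2\ \ge\ d\log\frac{\lambda_q}{\lambda_p}-\chi-4\omega x .$$

**Lemma 3.** *Fix $\rho>0$ and checkpoints $p<q$. Suppose a learner's estimates in each round $r\in(p,q]$ depend only on the genuine data through round $p$, on fresh observations $N(\theta,I/(\rho b_j))$ for $p<j\le r$, and on independent randomness. With probability $1-O(e^{-\omega})$, its total squared error in these rounds is at least $(d/\rho)\log(t_q/t_p)-o(\Lambda)$.*

Access to $\rho$ genuine streams is of this form, because the differences between their summaries are independent of their average and of $\theta$. Lemmas 1–3 are proved in Appendix C.

## 4 The Audited Periodic Protocol

The protocol keeps the identities in disjoint *pools*, which split but never merge. A large pool receives no outputs, and is thinned by removing identities whose reports resemble too many others. A small pool receives its average, and its members are audited for independence.

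Set $N_0=e^{\Lambda/\omega^6}$ and $L_2=\omega^5L_1$.

> **Protocol 1: The audited periodic protocol**
>
> After round 0, group the identities by the cell of a $0$-grid that contains $Z_{k,0}$, discarding cells that miss $\Theta_0$. Each group is a pool. It and its descendants work in the coordinates of that cell.
>
> A pool $S$ of size $N$, formed at checkpoint $p$, runs an *epoch* $E=\{p+1,\dots,q\}$, where $q=p+L$.
>
> 1. If $N>N_0$, the epoch is *closed*. Then $L=L_1$ and there are no outputs.
> 2. Otherwise the epoch is *open*. Then $L=L_2$, and at the start of each round $r\in E$ the members receive $\frac1N\sum_{k\in S}\mu_{k,r-1}$.
> 3. After round $q$, split $S$ into *parts* by the cell of a fresh $q$-grid that contains $\mu_{k,q}$. In a part whose cell has center $z$, put
> $$v_{k,r}=\sqrt{b_r}\,(Z_{k,r}-z),\qquad w_{k,r}=\sqrt{t_r}\,(\mu_{k,r}-z).$$
> 4. Apply the crowding test if the epoch was closed, and the audit if it was open. The survivors of each part form a new pool. The other identities receive no further outputs.

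**The crowding test.** Let
$$D=dL_1,\qquad K=\Big(\frac{\sqrt{2\pi e}}{\eta^2}\Big)^{D},\qquad \kappa=\frac1K\exp\Big(-\frac{\eta D}{2(c+1)}+\eta^{3/2}D\Big).$$
The *fingerprint* of $k$ is the cube of the lattice $\eta^2\mathbb Z^D$ that contains $(\sqrt{b_r}Z_{k,r})_{r\in E}$. Identity $k$ survives if $\sum_{r\in E}\|v_{k,r}\|^2\le(1+\eta^2)D$ and at most $\kappa N$ members of $S$ have its fingerprint.

**The audit.** Identity $k$ survives if it satisfies both conditions below.

(A1) $\ \big|\sum_{r\in E}\|w_{k,r-1}\|^2-dL\big|\le\eta L$.

(A2) For every other $k'$ in its part that satisfies (A1),
$$\Big|\sum_{r\in E}\langle v_{k,r},w_{k',r-1}\rangle\Big|\le\eta^{3/2}L\quad\text{and}\quad\Big|\sum_{r\in E}\langle v_{k,r},w_{k',r}\rangle\Big|\le\eta^{3/2}L .$$

**Honest estimates.** Each identity is told its own running mean. During round $r\ge1$, firm $i$ projects the output onto the ball of radius $\omega/\sqrt{t_{r-1}}$ around $\mu_{i,r-1}$, and uses the result. If it has no output, it uses $\mu_{i,r-1}$.

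**Theorem 1.** *For every regular family, $h,c\ge1$ and $\alpha_0\in(0,1)$, and every $\gamma$ with $0\le\gamma<\frac{\alpha_0d}{2(c+1)}$, Protocol 1 is $T^\gamma$-safe from time $T^{\alpha_0}$.*

The protocol does not depend on $h$, $\gamma$ or $\alpha_0$. We prove the theorem in the rest of this section.

### 4.1 The Honest Pool

Let $\mathcal E$ be the event that all of the following hold:

- $\|\mu_{i,r}-\theta\|\le\omega/\sqrt{t_r}$ for all honest $i$ and all rounds $r$.
- $\|\theta\|\le\omega^{11}/\sqrt{t_0}$.
- At every checkpoint $q>0$, the ball of radius $\omega/\sqrt{t_q}$ around $\theta$ lies in a single cell of the $q$-grid.

Its complement has probability $O(\omega\Lambda e^{-\omega^2/3})+O(\omega^8\cdot\omega^{-9})=o(1)$.

On $\mathcal E$, splitting never separates two honest firms. As long as none is removed, we call their pool the *honest pool* and their part the *honest part*. At each checkpoint $r$, the center of this part and the running means of its members are within $O(\omega^{11}/\sqrt{t_r})$ of $\theta$.

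We call an event *rare* if its intersection with $\mathcal E$ has probability $o(\omega^{-8})$. We can afford a rare event at every checkpoint.

Write $v^\circ,w^\circ$ for the vectors $v,w$ with $\theta$ in place of $z$. In the honest part, on $\mathcal E$,
$$\sum_{r\in E}\|v_{k,r}-v^\circ_{k,r}\|^2+\sum_{r=p}^q\|w_{k,r}-w^\circ_{k,r}\|^2=O(\omega t_q)\,\|z-\theta\|^2=O(\omega^{23}).$$
So for sequences of squared norm $O(L)$, passing between the two centers changes inner products and squared norms by $O(\omega^{12}\sqrt L)=o(\eta^3L)$. We call this step *recentering*.

### 4.2 Closed Epochs

The difficulty in thinning a pool is that the attacker may try to get an honest firm removed by imitating it. The next lemma shows that $c$ streams do not carry enough information for that. This is where the exponent comes from.

**Lemma 4.** *After a closed epoch, every new pool has size at most $N\exp\big(-(1-o(1))\frac{\eta D}{2(c+1)}\big)$. It is rare that a given closed epoch of the honest pool removes an honest firm.*

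*Proof.* **The size.** The fingerprint of a survivor meets the ball of radius $\sqrt{(1+\eta^2)D}$ around $(\sqrt{b_r}z)_{r\in E}$. It has diameter $\eta^2\sqrt D$, so it lies in the concentric ball of squared radius $R^2=(1+4\eta^2)D$.

That ball has volume at most $(2\pi)^{D/2}e^{R^2/2}$, because the standard Gaussian density integrates to at most one over it. Hence the survivors of a part have at most $Ke^{2\eta^2D}$ fingerprints. Each is held by at most $\kappa N$ identities, and the bound follows.

**The honest firms.** Fix an honest $i$. The sum $\sum_E\|v^\circ_{i,r}\|^2$ has law $\chi^2_D$. By Chebyshev's inequality and recentering, it is rare that $i$ fails the norm condition.

For $r\in E$, let $\mathcal H_r$ be generated by all genuine data through round $p$, the attacker's data through round $r$, the summaries of $i$ through round $r-1$, and all independent randomness. The epoch is closed and the other pools contain no honest firm. So $Z_{k,r}$ is $\mathcal H_r$-measurable for every attacker identity $k$.

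Given $\mathcal H_r$, the parameter $\theta$ is Gaussian with covariance $I/\lambda_r$, where
$$\lambda_r=\lambda_*+(h-1)t_p+ct_r+t_{r-1}\le ht_p+(c+1)t_r .$$
Thus $\sqrt{b_r}Z_{i,r}$ is conditionally Gaussian with covariance $\sigma_r^2I$, where $\sigma_r^2=1+b_r/\lambda_r$. Let $u_r$ be its standardization. The $u_r$ are independent standard normal vectors.

For $r\ge p+\omega^2$ we have $t_p\le\eta t_r$, and therefore $\log\sigma_r^2\ge\frac{\eta}{c+1}-O(\eta^2)$. The earlier rounds have $\sigma_r\ge1$. It follows that
$$\prod_{r\in E}\sigma_r^{-d}\le\exp\Big(-\frac{\eta D}{2(c+1)}+O(\eta^2D)\Big).\tag{3}$$

Fix an attacker identity $k\in S$. Let $I_r$ indicate that $\sqrt{b_r}Z_{i,r}$ and $\sqrt{b_r}Z_{k,r}$ lie in the same cube of $\eta^2\mathbb Z^d$. The cube chosen by $k$ is $\mathcal H_r$-measurable and has volume $\eta^{2d}$. Integrating over it gives the exact identity
$$\mathbb E\big[I_r\,e^{\|u_r\|^2/2}\mid\mathcal H_r\big]=\eta^{2d}(2\pi\sigma_r^2)^{-d/2}.$$

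Let $U$ be the event $\sum_E\|u_r\|^2\ge(1-\eta^2)D$. It does not depend on $k$, and its complement is rare. Iterating the identity over $E$ and using (3), we get, conditionally on the history through round $p$,
$$\Pr[k\text{ has the fingerprint of }i,\ U]\le\frac{e^{\eta^2D/2}}K\prod_{r\in E}\sigma_r^{-d}\le\kappa\,e^{-\eta^{3/2}D/2}$$
for large $T$.

By Markov's inequality, it is rare that more than $\kappa N/2$ attacker identities have the fingerprint of $i$. Finally,
$$\kappa N\ge\exp\big(\Lambda/\omega^6-O(\Lambda\log\omega/\omega^7)\big)\to\infty,$$
so the honest identities add at most $h\le\kappa N/2$ to the count. ∎

### 4.3 Open Epochs

Identities that pass the audit have nearly orthogonal errors, however their reports were produced. Each of them therefore improves the average as much as a genuine stream would. Since only $n$ genuine streams exist, at most $n$ identities can pass together with the honest firms.

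**Lemma 5.** *In a given open epoch of the honest pool, the following hold on $\mathcal E$, outside a rare event.*

*(a) No honest firm is removed.*

*(b) If $y_r$ is the average of the running means of any $j\le n+1$ survivors of the honest part, then*
$$\sum_{r\in E}b_r\|y_{r-1}-\theta\|^2=\Big(\frac dj+O(\eta)\Big)\eta L .$$

*(c) The honest part has at most $n$ survivors.*

*Proof.* Here $L=L_2=(1+o(1))\Lambda/\omega^2$.

(a) Fix an honest $i$. By (1), Chebyshev's inequality and recentering, it is rare that $i$ fails (A1). It is also rare that $\sum_E\|v^\circ_{i,r}\|^2>2dL$.

Now fix $k'\in S\setminus\{i\}$. Nothing about a round is released before it ends. Hence $v^\circ_{i,r}$ is a standard normal vector independent of $\theta$, the earlier rounds, and the other identities' summaries in round $r$. These determine both $w^\circ_{k',r-1}$ and $w^\circ_{k',r}$. So each sum in (A2), when centered at $\theta$, has the form of $M$ in (2).

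If $k'$ is in the honest part and satisfies (A1), recentering shows that the corresponding $V$ is at most $2dL$. By (2),
$$\Pr\big[|M|>\eta^{3/2}L/2,\ V\le2dL\big]\le2e^{-\eta^3L/(16d)}=e^{-\Omega(\Lambda/\omega^5)}.$$
The set $S$ is fixed before the epoch and has at most $e^{\Lambda/\omega^6}$ members. A union bound and recentering give (A2).

(b) Put $a^2=1/(1+\eta)$ and $s^2=1-a^2=\eta/(1+\eta)$. The definition of the running mean gives $w_{k,r}=aw_{k,r-1}+sv_{k,r}$. For distinct survivors $k,k'$, let $g_r=\langle w_{k,r},w_{k',r}\rangle$. Then
$$g_r-a^2g_{r-1}=as\langle v_{k',r},w_{k,r-1}\rangle+s\langle v_{k,r},w_{k',r}\rangle .$$
Summing over $E$ and using (A2) for both identities,
$$\Big|g_q-g_p+s^2\sum_{r\in E}g_{r-1}\Big|\le2s\eta^{3/2}L .$$
Since $g_p$ and $g_q$ are $O(\omega^{22})$, we obtain $\sum_Eg_{r-1}=O(\eta L)$.

Together with (A1), this shows that the average $\bar w_r$ over the $j$ survivors satisfies $\sum_E\|\bar w_{r-1}\|^2=dL/j+O(\eta L)$. Recentering and multiplying by $\eta=b_r/t_{r-1}$ gives (b).

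(c) Apply Lemma 2 to the average running mean of each set of $n+1$ members of $S$. Take $\mathcal G_r$ to be all genuine data through round $r$ and all independent randomness, so that $\lambda_r=\lambda_*+nt_r$. Take $x=(n+2)\log N_0$.

There are at most $N_0^{n+1}$ such sets, so the lemma's bound holds for all of them except with probability $2/N_0$. The variable $\chi$ is the same for all sets, and $\chi>\omega^2$ is rare. Also $\omega x=O(\eta^3L)$ and $\log(\lambda_q/\lambda_p)=(1-O(\eta))\eta L$. Every such set therefore has
$$\sum_{r\in E}b_r\|y_{r-1}-\theta\|^2\ge\Big(\frac dn-O(\eta)\Big)\eta L .$$
For large $T$, part (b) with $j=n+1$ shows that none of these sets consists of survivors of the honest part. ∎

### 4.4 Safety

*Proof of Theorem 1.* W.h.p. $\mathcal E$ holds and none of the rare events in Lemmas 4 and 5 occurs in any epoch. The honest firms then stay in one pool throughout.

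**The opening time.** The honest pool starts with at most $h+T^\gamma$ members. A closed epoch adds at most $\eta L_1=\eta D/d$ to $\log t$, and shrinks the pool as in Lemma 4. So the pool opens at a time $t$ with
$$\log t\le\frac{2(c+1)}d\,\gamma\Lambda+o(\Lambda),$$
and stays open. An open epoch adds $O(\Lambda/\omega^3)$ to $\log t$, so the first one ends before $T^{\alpha_0}$.

From then on, Lemma 5(c) leaves at most $c$ attacker identities in the honest pool. Let $m(t)$ be their number, truncated at $c$. It is non-increasing.

**Condition (i).** On $\mathcal E$, the ball onto which an honest firm projects contains $\theta$, so projecting does not increase the error. Consider an epoch contained in $W$ in which the honest pool loses no member. By Lemma 5(b), each honest firm's total squared error in this epoch is at most
$$\Big(\frac d{h+m}+o(1)\Big)\log\frac{t_q}{t_p}.$$

At most $c$ epochs contained in $W$ lose a member, and at most two epochs are cut by the ends of $W$. In these epochs the projection bounds the error in round $r$ by $2\omega/\sqrt{t_{r-1}}$. Each of them thus contributes $O(\omega^2\eta L_2)=O(\Lambda/\omega)$. Summing over epochs gives (i).

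**Condition (ii).** Let $p$ be the checkpoint at which the last attacker identity leaves the honest pool, if there is one. Before $p$, apply Lemma 3 with $\rho=n$. After $p$, the attacker's pools contain only its own identities and never merge with others. Its messages then depend on honest data only through round $p$, and Lemma 3 applies with $\rho=c$.

To handle the randomness of $p$, fix each of its $O(\omega^8)$ possible values in turn. Apply Lemma 3 to the learner that imitates the attacker if the attacker has just been separated from all honest firms at that checkpoint, and outputs $0$ otherwise. A union bound costs $O(\omega^8e^{-\omega})=o(1)$. Moving the ends of $W$ inward to checkpoints changes the bounds by $o(\Lambda)$. This gives (ii). ∎

**Corollary 1.** *Let $c=1$. Under the assumptions of Theorem 1, for every attack, every honest firm $i$ and every window with $\alpha\ge\alpha_0$, w.h.p.*
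$$\mathrm{Loss}_W(y_A)-\frac1n\ \ge\ (n-1)^2\Big(\mathrm{Loss}_W(y_i)-\frac1n\Big)-o(1).$$
*No protocol satisfies this with a larger constant in place of $(n-1)^2$.*

*Proof.* Let $f=\mathrm{avg}_W\mathbf 1[m=0]$. By (i), the excess loss of firm $i$ is at most $\frac f{n(n-1)}+o(1)$. By (ii), that of the attacker is at least $\frac{f(n-1)}n-o(1)$. This proves the inequality.

Under any protocol, the attacker can stay away and use its own running mean. Its excess loss is then $\frac{n-1}n+o(1)$. By Lemma 3, each rival's excess loss is at least $\frac1{n(n-1)}-o(1)$. ∎

In particular, a firm that accepts only a vanishing degradation of its own model can cause only a vanishing degradation of anyone else's.

## 5 Decoy Attacks against Any Protocol

### 5.1 A Matching Bound

We now show that the exponent in Theorem 1 is optimal. The attacker runs many *decoys*, each of which guesses how a genuine stream with its own past would continue. With enough decoys, the honest firms cannot be found among them.

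**Lemma 6.** *Let $P,\tilde P$ be distributions with likelihood ratio $R=dP/d\tilde P$. Arrange $j$ samples from $P$ and $\ell$ samples from $\tilde P$, all independent, in uniformly random order. For every $A>0$, the result is within total variation distance*
$$j\Big(P[R>A]+\tfrac12\sqrt{A/\ell}\Big)$$
*of $j+\ell$ independent samples from $\tilde P$.*

*Proof.* First let $j=1$. The likelihood ratio of the arrangement is the average of $R$ over the positions. It is at least the average $\bar R$ of $R\,\mathbf 1[R\le A]$. When all samples come from $\tilde P$, the variable $\bar R$ has mean $P[R\le A]$ and variance at most $A/\ell$. The distance is therefore at most
$$\mathbb E(1-\bar R)^+\le P[R>A]+\tfrac12\sqrt{A/\ell}.$$
For general $j$, replace the samples from $P$ one at a time, conditioning on the positions and values of those not yet replaced. ∎

> **Strategy Template 1: The decoy attack, with a real parameter $0<c'\le c$**
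>
> 1. Draw a $0$-grid. After round 0, work in the coordinates of the cell containing the first own summary.
> 2. After each round $r$, average the $c$ own summaries and add independent $N\big(0,(\frac1{c'}-\frac1c)I/b_r\big)$ noise. Call the result $Y_r$, and its running mean $\bar Y_r$.
> 3. Each identity $k$ draws $Z_{k,0}$ from $N(0,I)$ in the original coordinates. At the start of each round $r\ge1$ it independently draws
> $$Z_{k,r}\sim N(y_{k,r-1},\,I/b_r),\qquad\text{where } y_{k,r}=\frac{c'\bar Y_r+\mu_{k,r}}{c'+1}.$$
> 4. During round $r$, identity $k$ reports the batch $G(Z_{k,r})$, point by point. All messages are ignored.

**Theorem 2.** *Let the family be regular, let $0<c'\le c$, and let $\gamma>\frac{\beta d}{2(c'+1)}$. Under every protocol, the decoy attack with $\lfloor T^\gamma\rfloor$ identities forces, w.h.p.,*
$$\mathrm{Loss}_W(y_i)\ge\frac1{c'+1}-o(1)$$
*for every honest firm $i$, on each window $W=(T^\alpha,T^\beta]$. Consequently, if $h\ge c+1$, $\alpha_0\in(0,1)$ and $\gamma>\frac{\alpha_0d}{2(c+1)}$, no protocol is $T^\gamma$-safe from time $T^{\alpha_0}$.*

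*Proof.* We work in the Gaussian game, where $Y_r\sim N(\theta,I/(c'b_r))$. Let $q$ be the round containing $T^\beta$. Given $\theta$ and $(Y_r)$, the identities' summary sequences through round $q$ are independent. The honest sequences have a common law $P$, and the decoys have a common law $\tilde P$. All are turned into batches by the same maps.

We evaluate $\log R$ on an honest sequence. Round 0 contributes $O(\log t_0)=O(\sqrt\Lambda)$ w.h.p. The later rounds contribute $V/2+M$, where
$$V=\sum_{r=1}^qb_r\|y_{r-1}-\theta\|^2,\qquad M=\sum_{r=1}^q\big\langle\sqrt{b_r}(\theta-y_{r-1}),\xi_r\big\rangle .$$
Here $\xi_r$ is the standardized noise of the honest sequence, and $y_r$ is computed from that sequence as in step 3.

Thus $y_r$ is a running mean with $\rho=c'+1$. By (1), $V=(1+o(1))\frac{d\beta\Lambda}{c'+1}$ w.h.p. Also $\mathbb EM^2=\mathbb EV=O(\Lambda)$. Hence, w.h.p.,
$$\log R\le\Big(\frac{\beta d}{2(c'+1)}+o(1)\Big)\Lambda .$$

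Fix an honest firm $i$, and condition also on its label and data. Apply Lemma 6 to the other $h-1$ honest firms, with $A=T^{\gamma'}$ for some $\frac{\beta d}{2(c'+1)}<\gamma'<\gamma$. Averaging over the conditioning shows that replacing these firms by decoys changes the joint law of $\theta$ and the reports through round $q$ by $o(1)$ in total variation.

After the replacement, everything firm $i$ sees is generated from its own stream, from $(Y_r)$, and from independent randomness. Lemma 3 with $\rho=c'+1$ gives the bound on its loss.

For the last statement, choose $\beta>\alpha_0$ and $c'<c$ so close to $\alpha_0$ and $c$ that the condition on $\gamma$ still holds. On $(T^{\alpha_0},T^\beta]$ the honest loss is at least $\frac1{c'+1}-o(1)$. Since $\frac1{c'+1}>\frac1h$, this contradicts condition (i). ∎

The bound on the loss does not depend on $h$, so additional honest firms do not help. If the ledger broadcasts the plain average of the summaries, the attacker can subtract its decoys and keep the accuracy of all $n$ streams. The decoy attack is then an exclusivity attack. Under other protocols it may be only sabotage, which is what condition (i) excludes.

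### 5.2 Infrequent Reports

Protocol 1 needs reports only at the ends of its $O(\log T\log\log T)$ rounds, since our proof lets the attacker see its whole batch before reporting. This frequency cannot be reduced by much.

**Proposition 2.** *Let $P_\theta=N(\theta,I)$, and suppose reports are collected in batches at $J$ fixed times. Let $0<\varepsilon<1$. An attacker with one stream and*
$$\ell\ge\varepsilon^{-2}\,2^{dJ/2}\,e^{\sqrt{dJ/\varepsilon}}$$
*identities can bring the joint law of $\theta$ and a given honest firm's view within total variation distance $(h-1)\varepsilon$ of a law that uses no data of the other honest firms.*

*Proof.* For a batch of size $b$, each decoy draws its batch mean from $N(Y,2I/b)$, where $Y$ is the attacker's own batch mean. It completes the batch using the conditional law of genuine data given the mean.

On an honest stream, $\log R$ is a sum of $dJ$ independent copies of
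$$\tfrac12\log2+\tfrac14(\xi-\xi')^2-\tfrac12\xi^2,$$
with $\xi,\xi'$ independent standard normals. Each copy has mean $\frac12\log2$ and variance $\frac12$. For $A=2^{dJ/2}e^{\sqrt{dJ/\varepsilon}}$, Chebyshev's inequality gives $\Pr[R>A]\le\varepsilon/2$. Apply Lemma 6 as in Theorem 2. ∎

So with $o(\log T)$ collection times, $T^{o(1)}$ identities already hide the honest firms from each other.

## 6 Discussion

In this model, $\ell$ identities can postpone data sharing until roughly time $\ell^{2(c+1)/d}$, and against a well-designed protocol they achieve nothing afterwards. When the honest firms hold more streams than the attacker, preventing exclusivity attacks costs nothing in the exponent. It is possible up to the point at which those firms can no longer find each other.

### 6.1 Further Model Extensions

**Finite horizons.** Our error terms vanish very slowly, and we chose the parameters to keep the proofs short. The results identify a limit. They do not give a practical parameter setting.

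**Late entry and leaked outputs.** Lemma 4 uses the fact that nobody sees the honest data during a closed epoch. If identities can join an open pool later, or if honest data leaks, the attacker knows more than its own $c$ streams. Our theorem does not cover these cases.

**Heterogeneous firms.** We assume that all streams come from one distribution in a known family. With firm-specific distributions or vertically split data, the audit would have to separate legitimate differences from distortion. We leave this open.

## Appendix A Related Work

### A.1 Incentives in Data Sharing

The long-term problem, the role of Sybil identities, and the distinction between lying and omission are due to [1]. Our model is statistical, so our theorems concern a different notion of safety from theirs.

The closest mechanism is that of Dorner et al. [3]. They make honesty an equilibrium among competitors, using side payments or, in single-round mean estimation, noise added to the replies of suspicious firms. Each firm has one identity, and attacks and defenses come from specified classes. The constant $(n-1)^2$ also appears in their conditions. Chen et al. [4] use cross-checking to deter free-riding and fabrication when data is costly to collect.

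Recent exchange mechanisms [5, 6] determine how much data each firm should receive for what it supplies. They address the quantity of data, whereas our concern is whether it is genuine.

### A.2 Sybils, Robustness and Auditing

Douceur [7] discusses limiting identities by testing a scarce resource. In Lemma 5(c), that resource is information about $\theta$. Resnick and Sami [8] limit Sybil influence through predictive performance. Fung et al. [9] penalize clients with similar updates, which is also the idea behind our crowding test.

Filtering sources by their history appears in [10, 11], with an honest majority. Learning with a dishonest majority is studied in [12]. These works protect the learner, and do not bound what the attacker learns. We are not aware of an earlier sharp threshold on the number of identities for this problem.

Several of our tools are adapted from elsewhere. Statistical review in epochs goes back to Radner [13]. Blaming a player through the correlation between its fresh moves and a running sum is close to the random-walk test of Alon et al. [14], and related in spirit to [15]. Lemma 2 is a high-probability form of the lower bounds in [16, 17]. Lemma 6 is a standard soft-covering argument [18], and hiding real messages among decoys recalls [19].

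## Appendix B Regular Families

*Proof of Proposition 1.* (a) Let $F_b$ be the sample mean, and let $G_b$ sample from the conditional law of the batch given its mean. The distance is zero.

(b) Let $H$ be the second moment matrix of the features and $\sigma^2$ the noise variance, so that $\Sigma=\sigma^2H^{-1}$. Let $F_b$ be the least squares estimate, or $0$ if the design is singular. Given a design matrix $X$ of full rank, this estimate is $N(\theta,\sigma^2(X^\top X)^{-1})$. It is independent of the residual vector, whose law does not involve $\theta$.

Let $G_b(Z)$ draw $X$ and a residual vector, and output the responses $XZ$ plus the residual. Given $X$, the two pairs in Definition 1 are within distance $O(\|X^\top X/b-H\|)$. The expectation of this is $O(b^{-1/2})$.

(c) Let $\Theta_1$ be the larger box, $\mathcal I$ the Fisher information and $\varphi$ the average log-likelihood of the batch. The derivative bounds make $\mathcal I$ Lipschitz. Put $\epsilon=b^{-1/2}\log b$.

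By Hoeffding's inequality on a $1/b$-net, with probability $1-O(1/b)$ the functions $\varphi-\varphi(\theta)$, $\nabla\varphi$ and $\nabla^2\varphi$ are within $\epsilon$ of their expectations throughout $\Theta_1$. Compactness, identifiability and nonsingularity give $\mathrm{KL}(P_\theta\|P_{\theta'})=\Omega(\|\theta-\theta'\|^2)$. So the maximizer $\hat\theta$ of $\varphi$ on $\Theta_1$ is within $O(\sqrt\epsilon)$ of $\theta$, and is interior. Expanding $\nabla\varphi(\hat\theta)=0$ gives first $\|\hat\theta-\theta\|=O(\epsilon)$, and then
$$\hat\theta=\theta+\mathcal I(\theta)^{-1}\nabla\varphi(\theta)+O(\epsilon^2).$$

Define $F_b=\hat\theta+b^{-3/4}\zeta$, with $\zeta$ standard normal. We use the following theorem of Zhai [21]. For $b$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $B$, their sum divided by $\sqrt b$ is within quadratic Wasserstein distance $O(\sqrt d\,B\log b/\sqrt b)$ of the Gaussian with the same covariance.

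Thus, outside an event of probability $O(1/b)$, we can couple $\sqrt b(\hat\theta-\theta)$ with $N(0,\mathcal I(\theta)^{-1})$ at expected distance $O(b^{-1/2}\log^2b)$. Adding the noise $b^{-1/4}\zeta$ turns this into total variation distance $O(b^{-1/4}\log^2b)$, and changes the Gaussian's covariance by $O(b^{-1/2})$. So $F_b$ has the required marginal law up to $O(b^{-1/5})$.

It remains to construct $G_b$. Let $\mathcal A_z$ be the set of batches with
$$\|\nabla\varphi(z)\|\le b^{-3/4}\log^2b,\qquad\|\nabla^2\varphi(z)+\mathcal I(z)\|\le b^{-1/2}\log^2b .$$
With probability $1-O(1/b)$, the batch lies in $\mathcal A_{F_b}$ and $\|F_b-\theta\|=O(\epsilon)$. Let $G_b(z)$ sample a batch from $P_z^{\otimes b}$, conditioned on $F_b=z$ and on $\mathcal A_z$. Where this is undefined, let it output a fixed batch.

For $\|z-\theta\|=O(\epsilon)$ and any batch in $\mathcal A_z$, Taylor's theorem gives
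$$b\big(\varphi(\theta)-\varphi(z)\big)=-\tfrac b2(\theta-z)^\top\mathcal I(z)(\theta-z)+O(b^{-1/4}\log^3b).$$
The leading term does not depend on the batch. Hence $G_b(z)$ is within distance $O(b^{-1/4}\log^3b)$ of the same conditional law under $P_\theta^{\otimes b}$. Removing the conditioning on $\mathcal A_z$ costs $O(1/b)$ on average over $z$. Definition 1 therefore holds with $\delta=1/5$. ∎

## Appendix C Missing Proofs for the Gaussian Game

*Proof of Lemma 1.* On $Q$ we have $\Sigma(\theta)=\Sigma(z_Q)+O(\omega^{10}/\sqrt{t_0})$, which proves the statement about the loss.

Round $r$ contains $b_r\pm1$ points, and $b_r\ge\eta t_0$. By Definition 1, each genuine batch, together with its summary, is within total variation distance $e^{-\Omega(\sqrt\Lambda)}$ of its version in the Gaussian game with the same $\theta$. There are $O(\omega\Lambda)$ genuine batches, so the total error is $o(1)$. No approximation is made for forged batches.

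W.h.p. all genuine round-0 summaries are within $O(\omega/\sqrt{t_0})$ of $\theta$. The random shift puts $\theta$ that close to a cell boundary with probability $O(\omega^{-9})$. So these summaries lie in $Q$ w.h.p., and using $Q$ as their cell changes nothing.

Finally, the prior density is bounded, and the cells that meet $\Theta_0$ have bounded total volume. It therefore suffices to bound probabilities with $\theta$ uniform on $Q$, uniformly in $Q$. In its own coordinates, $Q$ is centered at $0$, has diameter $O(\lambda_*^{-1/2})$ and has volume $\Theta(\lambda_*^{-d/2})$. Its uniform density is thus at most a constant times the density of $N(0,I/\lambda_*)$. ∎

*Proof of Lemma 2.* Let $V$ be the sum in the statement. Consider three products of densities, evaluated at $Y_{p+1},\dots,Y_q$. In $f_\theta$ and $f_y$, the factor for $Y_r$ is Gaussian with covariance $I/(\lambda_r-\lambda_{r-1})$, and with mean $\theta$ and $y_{r-1}$ respectively. In $f_*$ it is the conditional density of $Y_r$ given $\mathcal G_{r-1}$.

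The ratio $f_y/f_*$ has conditional expectation one given $\mathcal G_p$. So $\log(f_y/f_*)\le x$, except with probability $e^{-x}$.

By Bayes' rule, $f_\theta/f_*$ is the ratio of the posterior densities at $\theta$ given $\mathcal G_q$ and given $\mathcal G_p$. Hence
$$\log\frac{f_\theta}{f_*}\ge\frac d2\log\frac{\lambda_q}{\lambda_p}-\frac\chi2 .$$

Lastly, $\log(f_\theta/f_y)=V/2+M$, with $M$ as in (2). This is at most $(1+\eta)V/2+\omega x$, except with probability $e^{-x}$. Combining the three bounds, and using $2x+2\omega x\le4\omega x$, proves the lemma. ∎

*Proof of Lemma 3.* Let $y_r$ be the average of the learner's estimates during round $r$. By convexity, its total squared error in that round is at least $(b_r-1)\|y_r-\theta\|^2$.

Apply Lemma 2 from round $p+1$ to round $q+1$, with $x=\omega$ and
$$\lambda_r=\lambda_*+nt_p+\rho(t_r-t_p).$$
Then $\lambda_{r+1}-\lambda_r=\rho(1+\eta)b_r$, and $\log(\lambda_{q+1}/\lambda_{p+1})\ge\log(t_q/t_p)-O(1)$. Also $\chi\le\omega^2$ with probability $1-O(e^{-\omega})$. The total squared error is therefore at least
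$$(1-O(\eta))\,\frac d\rho\log\frac{t_q}{t_p}-O(\omega^2)=\frac d\rho\log\frac{t_q}{t_p}-o(\Lambda).\qquad∎$$
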